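# The Exact Smoothness Condition for Implicit Iteration Methods in $q$-Uniformly Convex Symmetric Sequence Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three implicit methods of Thuy and Hieu solve a variational inequality over the common fixed points of a nonexpansive semigroup in a uniformly convex space with a uniformly Gâteaux differentiable norm. We study how far this smoothness assumption can be weakened. In a $q$-uniformly convex space with a 1-subsymmetric basis, the methods converge strongly for all admissible data on all closed convex subsets if and only if the space is smooth and has no *asymptotic corner*, a linear configuration defined below. In these spaces the same condition characterizes the convergence of Browder's curve. The condition is sufficient in every uniformly convex space with property WORTH. As an application, we give real-analytic, uniformly convex norms on $\ell_2$, indexed by $\alpha\ge1$ and never uniformly Gâteaux differentiable, for which the methods always converge exactly when $\alpha>2$.

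2020 Mathematics Subject Classification: Primary: 47H09, 47J25; Secondary: 47H20, 46B20

Keywords and phrases: Nonexpansive semigroup, variational inequality, smoothness, unconditional basis.

## 1. Introduction

Let $E$ be a real Banach space with normalized duality mapping $J$, written $j$ when it is single valued. Let $\{T(s):s\ge0\}$ be a strongly continuous semigroup of nonexpansive self-mappings of a closed convex set $C\subset E$. We always assume that its set $\mathscr F$ of common fixed points is nonempty. Let $f:C\to C$ have Lipschitz constant $1-\tau$, where $0<\tau\le1$, and put $F=I-f$. For smooth $E$, consider the variational inequality

$$p^*\in\mathscr F:\qquad \langle Fp^*,j(p^*-p)\rangle\le0\quad\forall p\in\mathscr F. \tag{1.1}$$

This includes the setting of [17], where $C=E$ and $F$ is $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive with $\eta+\gamma>1$. In that case $I-F$ has Lipschitz constant $\sqrt{(1-\eta)/\gamma}<1$.

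Implicit methods for (1.1) descend from Browder's curve

$$x_t=tu+(1-t)Sx_t,\qquad 0<t<1, \tag{1.2}$$

where $S:C\to C$ is nonexpansive and $u\in C$. Its strong convergence as $t\to0$ is due to Browder [2] and Halpern [7] in Hilbert spaces, and to Reich [11] in uniformly smooth spaces. See [10] for spaces with a weakly sequentially continuous duality mapping. The version relevant here is the following.

**Theorem 1.1.** [11, 16] *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm. If $S$ has a fixed point, then the curve (1.2) converges strongly as $t\to0$.*

Semigroup analogues were obtained by Shioji and Takahashi [13], Suzuki [15], and Chen and Song [6]. Write $M_tx=\frac1t\int_0^tT(s)x\,ds$. Thuy and Hieu [17] introduced the methods

$$x_k=\gamma_k(I-\lambda_kF)x_k+(1-\gamma_k)M_{t_k}x_k,\qquad \gamma_k\to0,\quad t_k\to\infty, \tag{1.3}$$

$$x_k=\gamma_k(I-\lambda_kF)x_k+(1-\gamma_k)T(t_k)x_k,\qquad t_k\to0,\quad \gamma_k/t_k\to0, \tag{1.4}$$

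$$x_k=M_{t_k}(I-\lambda_kF)x_k,\qquad \lambda_k\to0,\quad t_k\to\infty. \tag{1.5}$$

Parameters $\gamma_k\in(0,1)$, $\lambda_k\in(0,1]$, $t_k>0$ with the displayed limits are called *admissible*. As in [17], whenever (1.4) is used we also require

$$\lim_{s\to0}\ \sup_{x\in K}\|T(s)x-x\|=0\quad\text{for every bounded }K\subset C. \tag{1.6}$$

**Theorem 1.2.** [17] *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, let $C=E$, and let $F$ be $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive with $\eta+\gamma>1$. Then (1.3)–(1.5) converge strongly to the solution of (1.1).*

On compact sets, smoothness alone makes (1.2) converge; see Zavidovique [18]. We ask which condition between smoothness and uniform Gâteaux differentiability is needed without compactness. Our answer uses the following notion.

**Definition 1.3.** An *asymptotic corner* of $E$ consists of a vector $v$ and a weakly null sequence $\{e_n\}$ of unit vectors such that, for every $N\ge1$ and all real $c_0,\dots,c_N$,

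$$\limsup_{\substack{n_1\to\infty\\ n_1<\dots<n_N}}\left(\Big\|c_0e_{n_1}+\sum_{i=1}^Nc_ie_{n_i}\Big\|-\Big\|c_0v+\sum_{i=1}^Nc_ie_{n_i}\Big\|\right)\le0. \tag{1.7}$$

Thus the projection that fixes $e_{n_1},\dots,e_{n_N}$ and sends $v$ to $e_{n_1}$ is asymptotically contractive.

We prove that the three methods converge in every smooth, uniformly convex space with property WORTH and no asymptotic corner (Theorem 3.1). Conversely, they can fail in every nonsmooth space, and in every $q$-uniformly convex space with a 1-unconditional asymptotic corner (Theorem 3.2). For $q$-uniformly convex spaces with a 1-subsymmetric basis, these results combine into a characterization (Theorem 3.3). Theorem 3.4 locates the transition within an explicit family of norms on $\ell_2$.

Property WORTH holds in all subspaces of spaces with a 1-unconditional basis, but fails in $L^p[0,1]$ for $p\ne2$. Hence Theorem 3.1 extends Theorem 1.2 only within the class of WORTH spaces. The semigroups of Theorem 3.2 act on bounded convex sets, while those of Theorem 3.4 act on the whole space.

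Section 2 contains the auxiliary results, and Section 3 contains the four theorems.

## 2. Preliminaries

The space $E$ has *property WORTH* [14] if $\|x+y_n\|-\|x-y_n\|\to0$ whenever $x\in E$ and $y_n\rightharpoonup0$. In such a space, (1.7) with $N=1$ gives $\liminf_n\|e_n\pm tv\|\ge1+t$ for $t>0$. So a WORTH space with a uniformly Gâteaux differentiable norm has no asymptotic corner.

A sequence of nonzero vectors is *1-unconditional* if changing the signs of the coefficients preserves the norm of every linear combination. The norm is then monotone in the absolute values of the coefficients. A basis is *1-subsymmetric* if it is 1-unconditional and every strictly increasing map of the indices induces an isometry. Every 1-symmetric basis has this property.

For $q\ge2$, the space $E$ is *$q$-uniformly convex* if, for some $\kappa\in(0,1]$,

$$\Big\|\frac{x+y}2\Big\|^q+\kappa^q\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2\quad\forall x,y\in E. \tag{2.1}$$

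Equivalently, its modulus of convexity is bounded below by a positive multiple of $\varepsilon^q$ (see [1]).

**Lemma 2.1.** *Let $K$ be a bounded closed convex subset of a uniformly convex space, and let $S:K\to K$ be nonexpansive.*

(a) [3] *If $y_k\in K$, $y_k\rightharpoonup y$ and $y_k-Sy_k\to0$, then $Sy=y$.*

(b) [4] *For each $\varepsilon>0$ there is $\delta>0$ such that $\|z-Sz\|\le\varepsilon$ for every convex combination $z$ of points $y\in K$ with $\|y-Sy\|\le\delta$.*

(c) [6] *For a nonexpansive semigroup on $K$ and $h>0$, we have $\sup_{y\in K}\|T(h)M_ty-M_ty\|\to0$ as $t\to\infty$.*

We now put the three methods into one form. Let $S_k=T(t_k)$ for (1.4), and $S_k=M_{t_k}$ otherwise. Let $r_k=\lambda_k$ for (1.5), and $r_k=\gamma_k\lambda_k/(1-\gamma_k)$ otherwise. In all cases $r_k\to0$ and $r_k/t_k\to0$. Set

$$A_k=r_k^{-1}(I-S_k),\qquad B_k=A_k+F.$$

For $x,y\in C$ and $\lambda>0$, the triangle inequality gives

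$$\begin{aligned}\|x-y+\lambda(A_kx-A_ky)\|&\ge\|x-y\|,\\ \|x-y+\lambda(B_kx-B_ky)\|&\ge(1+\lambda\tau)\|x-y\|.\end{aligned} \tag{2.2}$$

In particular, $\|B_kx-B_ky\|\ge\tau\|x-y\|$. By the contraction principle, $B_k$ has a unique zero $x_k^0\in C$, and the resolvent $P_s^k=(I+sB_k)^{-1}:C\to C$ is defined for every $s>0$.

**Lemma 2.2.** (a) *The sequence $\{x_k^0\}$ is bounded, and $x_k-x_k^0\to0$.*

(b) *Let $E$ be uniformly convex, and let $\{y_k\}\subset C$ and $\{B_ky_k\}$ be bounded. Then the weak cluster points of $\{y_k\}$ lie in $\mathscr F$, and $y_k-S_ny_k\to0$ for each fixed $n$.*

*Proof.* (a) For $p\in\mathscr F$ we have $\tau\|x_k^0-p\|\le\|B_kp\|=\|Fp\|$. For (1.3) and (1.4), $x_k=x_k^0$. For (1.5),

$$\|x_k-p\|\le(1-\lambda_k\tau)\|x_k-p\|+\lambda_k\|Fp\|,$$

so $\{x_k\}$ is bounded. The points $\hat x_k=x_k-\lambda_kFx_k$ satisfy $\hat x_k-x_k\to0$ and $B_k\hat x_k=F\hat x_k-Fx_k\to0$. Hence $\hat x_k-x_k^0\to0$.

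(b) Let $K$ be the intersection of $C$ with a large closed ball centered in $\mathscr F$. We have $\|y_k-S_ky_k\|=O(r_k)$. We claim that $y_k-T(h)y_k\to0$ for every $h>0$. For the means this follows from Lemma 2.1(c). For (1.4) it follows from (1.6) and

$$\|y_k-T(h)y_k\|\le\frac h{t_k}\|y_k-S_ky_k\|+\sup_{s\le t_k}\|y_k-T(s)y_k\|.$$

Now apply Lemma 2.1(a) and dominated convergence. ∎

Let $E$ be uniformly convex and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. The ultrapower $\tilde E$ is uniformly convex and contains $E$. The weak limit along $\mathcal U$ defines a norm-one projection $W:\tilde E\to E$. Put $Q=I-W$. For $z\in E$ and $g^1,\dots,g^N\in\ker W$, define

$$[z;g^1,\dots,g^N]=\lim_{n_1,\mathcal U}\cdots\lim_{n_N,\mathcal U}\|z+g^1_{n_1}+\dots+g^N_{n_N}\|.$$

This is a seminorm, bounded by the sum of the norms of its arguments. Part (b) of the next lemma uses the usual extraction of a spreading model [5].

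**Lemma 2.3.** *Let $E$ be uniformly convex with property WORTH.*

(a) *The seminorm is invariant under changing the sign of any argument. Hence it does not increase when an argument is multiplied by a number in $[-1,1]$. In particular, $\|Q\|\le1$.*

(b) *Suppose that $v\in E$ and $0\ne e\in\ker W$ satisfy*

$$[0;e,c_2e,\dots,c_Ne]\le[\sigma v;(1-\sigma)e,c_2e,\dots,c_Ne] \tag{2.3}$$

*for all $N\ge1$, $\sigma\in(0,1]$ and $c_2,\dots,c_N\ge0$. Then $E$ has an asymptotic corner.*

*Proof.* All the vectors involved lie in a separable reflexive subspace, whose bounded sets are weakly metrizable.

(a) Fix $n_1,\dots,n_{i-1}$. The family $g^i_{n_i}+\dots+g^N_{n_N}$ is weakly null along the product ultrafilter. By WORTH and metrizability, its sign may be changed without changing the limit. These changes, together with the change of all signs, generate every change of signs. The remaining assertions follow by convexity.

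(b) Dividing $v$ and $e$ by $\|e\|$, we may represent $e$ by unit vectors $e_n$. By (a) and homogeneity,

$$[0;(c_0+c_1)e,c_2e,\dots,c_Ne]\le[c_0v;c_1e,\dots,c_Ne]$$

for all real $c_i$. Enumerate the differences $\phi(n_1,\dots,n_N)$ appearing in (1.7) that have rational coefficients. Add to the list the distance of $e_n$ from $0$ in a weak metric. Let $\phi_i$ be the iterated limit of $\phi$ in its last $N-i$ variables, so that $\phi_0\le0$. Choose $m_1<m_2<\cdots$ with

$$|\phi_i(n_1,\dots,n_{i-1},m_l)-\phi_{i-1}(n_1,\dots,n_{i-1})|<2^{-l}$$

for the first $l$ functions, all $i$, and all $n_1,\dots,n_{i-1}\in\{m_1,\dots,m_{l-1}\}$. At each stage there are finitely many conditions, and each holds on a member of $\mathcal U$. By telescoping and the density of the rationals, $(v,\{e_{m_l}\})$ is an asymptotic corner. ∎

**Lemma 2.4.** *Let $|\cdot|$ be a $q$-uniformly convex norm, $\nu$ a continuous seminorm, and $\alpha\ge1$. Then $\|x\|=(|x|^\alpha+\nu(x)^\alpha)^{1/\alpha}$ is $q$-uniformly convex.*

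*Proof.* Let $\|x\|=\|y\|=1$ and $\|x+y\|=2-\delta$. Minkowski's inequality gives

$$(|x|+|y|)^\alpha-|x+y|^\alpha\le2^\alpha-(2-\delta)^\alpha.$$

Since $|x|$ and $|y|$ are bounded below, the vectors $x'=x/|x|$ and $y'=y/|y|$ satisfy

$$\min(|x|,|y|)\,(2-|x'+y'|)\le|x|+|y|-|x+y|=O(\delta).$$

Thus $|x'-y'|=O(\delta^{1/q})$. Normalizing in $\|\cdot\|$ gives $\|x-y\|=O(\delta^{1/q})$. ∎

The last lemma assembles counterexamples from mappings that act on separated time scales.

**Lemma 2.5.** *Let $C\supset C_1\supset C_2\supset\cdots$ be closed convex sets containing $0$, and let $u\in C$. Let $R_n:C\to C$ map every $C_m$ into itself, and put $G_n=I-R_n$. Assume that:*

1. *the $G_n$ have a common Lipschitz constant $L$, and $\langle G_nx-G_ny,\xi\rangle\ge0$ for all $x,y\in C$ and $\xi\in J(x-y)$;*
2. *$G_n=0$ on $C_{n+1}$;*
3. *$G_nz_n=\theta_n(u-z_n)$, where $\theta_n>0$, $z_n\in C_n$, and $\{z_n\}$ is bounded but not strongly convergent.*

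*Fix one of (1.3)–(1.5) and admissible parameters. Then there are $\rho_n>0$ such that $-\sum\rho_nG_n$ generates a nonexpansive semigroup on $C$, fixing $0$ and satisfying (1.6), for which the method with $f\equiv u$ does not converge strongly.*

*Proof.* Put $\bar t_k=t_k$ for (1.4), and $\bar t_k=t_k/2$ otherwise. Choose $k_1<k_2<\cdots$ so that the numbers $\rho_n=r_{k_n}/(\bar t_{k_n}\theta_n)$ satisfy

$$r_{k_n}\le\frac{\theta_n}{n},\qquad \rho_{n+1}\le\frac{\min(1,\theta_n)}{2n}\,\rho_n.$$

Let $\rho=\sum\rho_n$, $R=\rho^{-1}\sum\rho_nR_n$ and $G=\rho(I-R)$. The equation $x'=-Gx$ is equivalent to

$$x(s)=e^{-\rho s}x(0)+\int_0^s\rho e^{-\rho(s-t)}Rx(t)\,dt.$$

Picard iteration therefore gives a semigroup that preserves $C$ and every $C_n$. It is nonexpansive by assumption 1, and it fixes $0$. Nonexpansiveness gives $\|T(s)x-x\|\le s\|Gx\|$, so (1.6) holds.

On $C_n$, the mapping $G=\sum_{m\ge n}\rho_mG_m$ has Lipschitz constant at most $2L\rho_n$. Consequently,

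$$Gz_n=\rho_n\theta_n\big(u-z_n+o(1)\big) \tag{2.4}$$

and

$$\|z_n-T(s)z_n-sGz_n\|\le L\rho_ns^2\|Gz_n\|.$$

For $k=k_n$ we have $\rho_nt_k\le2/n$, and hence

$$\|z_n-S_kz_n-\bar t_kGz_n\|\le\frac{2L}{n}\,\bar t_k\|Gz_n\|=o(r_k).$$

With (2.4), this gives $B_{k_n}z_n\to0$. By Lemma 2.2(a), $x_{k_n}-z_n\to0$. ∎

## 3. Main results

**Theorem 3.1.** *Let $E$ be a smooth, uniformly convex Banach space with property WORTH and no asymptotic corner. Let $C$, $\{T(s)\}$ and $F$ be as in Section 1, with (1.6) in the case of (1.4). Then (1.1) has a unique solution, and each of (1.3)–(1.5) converges strongly to it for all admissible parameters.*

*Proof.* Fix $\mathcal U$, and let $\tilde x\in\tilde E$ be the class of $\{x_k^0\}$. Steps 1–4 show that $Q\tilde x=0$.

Let $\mathcal B\subset\tilde E\times\tilde E$ consist of the pairs $(y,d)$ represented by bounded sequences $y_k\in C$ and $d_k=-B_ky_k$. By (2.2), any two such pairs satisfy

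$$\|y-y'\|\le\|y-y'-\lambda(d-d')\|\quad\forall\lambda>0. \tag{3.1}$$

By Lemma 2.2(b), $Wy\in\mathscr F$ whenever $(y,d)\in\mathcal B$.

For $p\in\mathscr F$, (2.2) gives $\|P_s^kp-p\|\le s\|Fp\|$. So the resolvents induce a mapping $P_s$, with Lipschitz constant $(1+s\tau)^{-1}$, on the classes of bounded sequences in $C$. Put

$$d_s(y)=\frac{P_sy-y}{s}.$$

Then $(P_sy,d_s(y))\in\mathcal B$. Taking $\lambda=s$ in (3.1) shows that

$$\|d_s(y)\|\le\|d\|\quad\text{whenever }(y,d)\in\mathcal B. \tag{3.2}$$

In particular, $\|d_s(p)\|\le\|Fp\|$ for $p\in\mathscr F$.

*Step 1: the limit $d(p)=\lim_{s\to0}d_s(p)$ exists for every $p\in\mathscr F$.* This type of result goes back to Plant [9] and Reich [12]. We give the argument because its estimate is needed later.

Apply (3.1), with $\lambda=s/2$, to $(p+sd_s(p),d_s(p))$ and any $(y,d)\in\mathcal B$. This gives

$$\Big\|\frac{d_s(p)+d}2\Big\|\ge\|d_s(p)\|-\frac{2\|y-p\|}s. \tag{3.3}$$

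Choose $s$ with $\|d_s(p)\|$ close to $\sup_t\|d_t(p)\|$, and take $(y,d)=(P_tp,d_t(p))$. By uniform convexity, $\limsup_{t\to0}\|d_t(p)-d_s(p)\|$ can be made arbitrarily small. Hence the limit exists.

Taking $s$ small in (3.3), we also find that for every $\varepsilon>0$ there is $\delta>0$ such that

$$(y,d)\in\mathcal B,\ \ \|y-p\|<\delta\quad\Longrightarrow\quad\Big\|\frac{d(p)+d}2\Big\|\ge\|d(p)\|-\varepsilon. \tag{3.4}$$

*Step 2: for $p\in\mathscr F$, the points $p^s=WP_sp\in\mathscr F$ satisfy*

$$\liminf_{s\to0}\|Qd(p^s)\|\ge\|Qd(p)\|. \tag{3.5}$$

Let $y=P_sp$ and $0<t\le s$. By (3.2), $\|d_t(y)\|\le\|d_s(p)\|$, and so $\|P_ty-p\|\le2s\|Fp\|$. Apply (3.4) to $(P_ty,d_t(y))$. Uniform convexity yields

$$\varepsilon(s):=\sup_{0<t\le s}\|d_t(y)-d_s(p)\|\to0\quad\text{as }s\to0.$$

Since $P_t$ is nonexpansive and $\|Q\|\le1$,

$$\big\|Qy+t\big(Qd_t(y)-Qd_t(p^s)\big)\big\|\le\|P_ty-P_tp^s\|\le\|y-p^s\|=\|Qy\|.$$

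Let $\xi$ be a norm-one functional that norms $Qy=sQd_s(p)$. It follows that

$$\|Qd_t(p^s)\|\ge\xi(Qd_t(p^s))\ge\xi(Qd_t(y))\ge\|Qd_s(p)\|-\varepsilon(s).$$

Letting $t\to0$ and then $s\to0$ proves (3.5).

*Step 3: construction of $v$ and $e$.* Suppose that $Q\tilde x\ne0$, and put $p_0=W\tilde x\in\mathscr F$. Since $P_s\tilde x=\tilde x$,

$$\|Q\tilde x\|-s\|Qd_s(p_0)\|\le\|\tilde x-P_sp_0\|\le\frac{\|Q\tilde x\|}{1+s\tau}.$$

Thus $\|Qd(p_0)\|\ge\tau\|Q\tilde x\|$. Set $\mu=\tau\|Q\tilde x\|/2>0$.

We continue recursively. Given $p_i\in\mathscr F$, let $\delta_i\le2^{-i}$ be supplied by (3.4) for $p=p_i$ and $\varepsilon=2^{-i}$. For $s_i>0$ put

$$y_i=P_{s_i}p_i,\qquad d^i=d_{s_i}(p_i),\qquad p_{i+1}=Wy_i.$$

Choose $s_i$ so small that $s_i\le2^{-i}s_{i-1}$ when $i\ge1$, and

$$\|d^i-d(p_i)\|\le2^{-i},\qquad\|Qd(p_{i+1})\|>\mu,\qquad\|y_i-p_l\|<\delta_l\quad(l\le i).$$

This is possible by Steps 1 and 2. The last condition implies $\|p_{i+1}-p_l\|<\delta_l$, so the recursion can proceed.

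Both $p_i$ and $y_i$ converge to a point $p_\infty\in C$. The sequence $\{d^i\}$ is therefore bounded, and (3.4) gives

$$\Big\|\frac{d^l+d^i}2\Big\|\ge\|d^l\|-3\cdot2^{-l}\qquad(i\ge l).$$

Hence $\liminf_i\|d^i\|\ge\limsup_l\|d^l\|$, so the norms converge. By uniform convexity, $\{d^i\}$ is a Cauchy sequence. Put

$$e=\lim_iQd^i,\qquad v=-Fp_\infty.$$

Then $e\in\ker W$ and $\|e\|\ge\mu$.

*Step 4: $v$ and $e$ satisfy (2.3).* Write $w_i=Wd^i$ and $g^i=Qd^i$. We use the representatives determined by

$$y_{i,n}=P^n_{s_i}p_i=p_i+s_i(w_i+g^i_n).$$

They satisfy

$$p_{i+1}=p_i+s_iw_i,\qquad y_{i-1,n}=p_i+s_{i-1}g^{i-1}_n,\qquad A_ny_{i,n}=-w_i-g_n^i-Fy_{i,n}.$$

Fix $\sigma\in(0,1]$ and $c_2,\dots,c_N\ge0$. Take $i$ so large that $s_i\sum c_l\le\sigma s_{i-1}$. Then

$$z=p_i+s_i\Big((1-\sigma)w_i+\sum_{l=2}^Nc_lg^{i-1}_{n_l}\Big)$$

is a convex combination of $p_i$, $p_{i+1}$ and the points $y_{i-1,n_l}$. By Lemmas 2.2(b) and 2.1(b), $A_{n_1}z\to0$ as $n_2,\dots,n_N\to\infty$ with $n_1$ fixed.

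Apply the first inequality of (2.2) to $y_{i,n_1}$ and $z$, with $k=n_1$ and $\lambda=\sigma s_i$, and divide by $s_i$:

$$\Big\|\sigma w_i+g^i_{n_1}-\sum_{l=2}^N c_lg^{i-1}_{n_l}\Big\|\le\Big\|-\sigma Fy_{i,n_1}+(1-\sigma)g^i_{n_1}-\sum_{l=2}^N c_lg^{i-1}_{n_l}\Big\|+\|A_{n_1}z\|.$$

Take the iterated limit. Lemma 2.3(a) allows us to change signs and to discard $\sigma w_i$. Since $F$ is 2-Lipschitz, we obtain

$$[0;g^i,c_2g^{i-1},\dots,c_Ng^{i-1}]\le[\sigma v;(1-\sigma)g^i,c_2g^{i-1},\dots,c_Ng^{i-1}]+2\|y_i-p_\infty\|.$$

Letting $i\to\infty$ gives (2.3). By Lemma 2.3(b), $E$ has an asymptotic corner, a contradiction.

*Step 5: identification of the limit.* We have shown that $Q\tilde x=0$. Thus $x_k^0$ converges strongly along $\mathcal U$ to some $p^*\in\mathscr F$. For $p\in\mathscr F$,

$$\langle Fx_k^0,j(x_k^0-p)\rangle=-\langle A_kx_k^0-A_kp,j(x_k^0-p)\rangle\le0.$$

Smoothness makes $j$ norm-to-weak\* continuous, so $p^*$ solves (1.1). If $p'$ is another solution, adding the two inequalities gives $\tau\|p^*-p'\|^2\le0$. Hence the limit does not depend on $\mathcal U$, and $x_k^0\to p^*$. Lemma 2.2(a) gives $x_k\to p^*$. ∎

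We turn to the converse. Case (i) below is elementary. Its device of alternating between two norming functionals is in the spirit of Kohlberg and Neyman [8]; compare also [18].

**Theorem 3.2.** *Suppose that either*

(i) *$E$ is not smooth, or*

(ii) *$E$ is $q$-uniformly convex and has an asymptotic corner for which $v,e_1,e_2,\dots$ is 1-unconditional.*

*Fix one of (1.3)–(1.5) and admissible parameters. Then there are a bounded closed convex set $C$, a nonexpansive semigroup on $C$ satisfying (1.6) with $0\in\mathscr F$, and a constant $f$, for which $\{x_k\}$ does not converge strongly. In case* (ii) *one can have $\mathscr F=\{0\}$.*

*Proof.* We verify the hypotheses of Lemma 2.5 with nonexpansive mappings $R_n$, for which assumption 1 is automatic. Put

$$a_n=4^{-n-2},\qquad\theta_n=\frac{3a_n}{1-4a_n}. \tag{3.6}$$

Each $R_n$ will be defined on finitely many parallel slabs by formulas that agree on common boundaries. By subdividing segments, it suffices to check nonexpansiveness on each slab.

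(i) Take a unit vector $e$ with distinct $\xi_0,\xi_1\in J(e)$. These functionals are linearly independent, so some $u$ has $\xi_0(u)=0$ and $\xi_1(u)=1$. Then $|y+\omega a|\le\|au+ye\|$ for $\omega\in\{0,1\}$.

Let $C=\operatorname{conv}\{0,u,e\}$, let $C_n=\{au+ye\in C:a\le4a_n\}$, and let $\omega_n$ alternate between $0$ and $1$. The hypotheses of Lemma 2.5 hold with

$$R_n(au+ye)=\min(a,a_n)u+\big(y+\omega_n(a-a_n)_+\big)e,\qquad z_n=4a_nu+\omega_n(1-4a_n)e.$$

(ii) We first collect three estimates. Condition (1.7) implies $\|v\|\ge1$. For $h$ in the closed span of the $e_m$, (2.1) applied to $h\pm tv$ gives $\|h\|^q+\kappa^q|t|^q\le\|tv+h\|^q$. By Hölder's inequality,

$$(1-\delta)\|h\|+\kappa\delta^{1-1/q}|t|\le\|tv+h\|\qquad(0\le\delta\le1). \tag{3.7}$$

Put $\delta(s)=(\kappa s/q)^q$, so that $\delta'=\kappa\delta^{1-1/q}$. Let $\delta_n=\delta(a_n)\le a_n^2$.

Next, (2.1) and induction show that a sum of at most $N=2^l$ distinct vectors $e_m$ has norm at most $N(1+\kappa^q)^{-l/q}$. A vector $\sum y_me_m$ with $0\le y_m\le1/N$ and $\sum y_m\le1$ lies in the closed convex hull of these sums divided by $N$. Hence there are integers $N_n\ge a_n^{-2}$, depending only on $n,\kappa,q$, such that

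$$0\le y_m\le\frac1{N_n},\ \ \sum y_m\le1\quad\Longrightarrow\quad\Big\|\sum y_me_m\Big\|\le\kappa a_n\delta_n^{1-1/q}. \tag{3.8}$$

Finally, for fixed $N$, (1.7) is uniform on bounded sets of coefficients. Moreover, every coefficient is bounded by the norm of the combination. After passing to a subsequence, we may therefore assume that

$$(1-\delta_n)\|te_n+h\|\le\|tv+h\| \tag{3.9}$$

whenever $h$ is a combination of at most $2N_n$ vectors $e_m$ with $m\ge n$.

Let $u=v$, and define the closed convex sets

$$C=\Big\{av+\sum y_me_m:\ a\ge0,\ y_m\ge0,\ a+\sum y_m\le1\Big\},$$

$$C_n=\Big\{av+\sum y_me_m\in C:\ a\le4a_n,\ y_m=0\text{ for }m<n\Big\}.$$

Fix $n$. For $y=\sum y_me_m$ write

$$y'=\sum_{m\ge n}y_me_m,\qquad y''=\sum_{m\ge n}(y_m-1/N_n)_+e_m.$$

Set $R_n(av+y)=\min(a,a_n)v+\Gamma(a,y)$, where

$$\Gamma(a,y)=\begin{cases}y',&a\le a_n,\\ \big(1-\delta(a-a_n)\big)y',&a_n\le a\le2a_n,\\ (1-\delta_n)\big(y'-(a/a_n-2)(y'-y'')\big),&2a_n\le a\le3a_n,\\ (1-\delta_n)\big(y''+(a-3a_n)e_n\big),&a\ge3a_n.\end{cases}$$

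This mapping keeps the coordinates nonnegative and does not increase their sum, so it preserves $C$. It fixes $C_{n+1}$ pointwise and takes its values in $C_n$, so it preserves every $C_m$.

Consider two points of the same slab, with difference $tv+h$ and $t\ge0$.

- On the first slab, nonexpansiveness follows from unconditionality.
- On the second, let $\delta$ be the larger of the two values of $\delta(a-a_n)$. Since $\delta(\cdot)$ is convex and $\|y'\|\le1$, the images differ by at most $(1-\delta)\|h\|+\kappa\delta^{1-1/q}t$. Apply (3.7).
- On the third, $\Gamma(a,\cdot)$ acts coordinatewise with Lipschitz constant $1-\delta_n$. By (3.8), changing $a$ by $t$ moves the image by at most $\kappa\delta_n^{1-1/q}t$. Apply (3.7) again.
- On the fourth, the difference $h''$ of the two vectors $y''$ has at most $2N_n$ nonzero coordinates, each dominated by the corresponding coordinate of $h$. By (3.9), the images differ by at most $\|tv+h''\|\le\|tv+h\|$.

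Thus $R_n$ is nonexpansive. Now put

$$z_n=4a_nv+\beta_ne_n,\qquad\beta_n=\frac{(1-\delta_n)(a_n-1/N_n)}{\theta_n+\delta_n}\in\Big[\frac14,\frac13\Big].$$

Then $z_n\in C_n$, and

$$z_n-R_nz_n=3a_nv-\theta_n\beta_ne_n=\theta_n(v-z_n).$$

Distinct terms of $\{z_n\}$ are at least $1/4$ apart, so Lemma 2.5 applies.

If $\sum\rho_nG_n(av+y)=0$, its $v$-coordinate gives $\sum\rho_n(a-a_n)_+=0$, so $a=0$. Its $e_m$-coordinate then gives $y_m\sum_{n>m}\rho_n=0$. Hence $\mathscr F=\{0\}$. ∎

**Theorem 3.3.** *Let $E$ be a $q$-uniformly convex Banach space with a 1-subsymmetric basis. The following are equivalent.*

(a) *$E$ is smooth and has no asymptotic corner.*

(b) *Each of (1.3)–(1.5) converges strongly for all admissible parameters and all $C$, $\{T(s)\}$ and $f$ as in Section 1, with (1.6) in the case of (1.4).*

(c) *One of the methods, with one fixed admissible choice of parameters, converges strongly whenever $C$ is bounded, the semigroup satisfies (1.6), and $f$ is constant.*

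(d) *The curve (1.2) converges strongly as $t\to0$ for every nonexpansive self-mapping of a bounded closed convex set $C\subset E$ and every $u\in C$.*

*Proof.* Theorem 3.1 gives (a)⇒(b), and (b)⇒(c) is immediate. For (a)⇒(d), use the proof of Theorem 3.1 with $S_k=S$, $\mathscr F=\operatorname{Fix}(S)$, $f\equiv u$ and any positive $r_k\to0$. Here $\operatorname{Fix}(S)$ is nonempty and Lemma 2.2(b) remains valid, both by Lemma 2.1(a).

Suppose that (a) fails. We claim that Theorem 3.2 applies. This is clear if $E$ is not smooth. Otherwise take an asymptotic corner. Condition (1.7) survives subsequences and perturbations tending to zero, so we may take the $e_n$ to be successive blocks of the basis.

Let $U_0$ and $U_1$ be the isometries induced by $k\mapsto2k$ and $k\mapsto2k+1$. Let $v^n$ be the part of $v$ that precedes the support of $e_n$. For $h\in\operatorname{span}\{e_m:m\ge n\}$, subsymmetry gives

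$$\|c_0v^n+h\|=\|c_0U_0v^n+U_1h\|.$$

Since $v^n\to v$, the pair $(U_0v,\{U_1e_n\})$ is an asymptotic corner. Its vectors have disjoint supports, so it is 1-unconditional. This proves the claim, and (c) fails.

In both cases of Theorem 3.2, the mapping $R$ in the proof of Lemma 2.5 is nonexpansive. By (2.4) and (2.2), the point of its curve (1.2) with $t/(1-t)=\rho_n\theta_n/\rho$ equals $z_n+o(1)$. These values of $t$ tend to zero, so (d) fails too. ∎

We next give a family in which the criterion can be computed. Let $b_0,b_1,\dots$ be the unit vectors of $\ell_2$, and define $Db_k=4^{-k}b_k$. For $\alpha\ge1$, let $E_\alpha$ be $\ell_2$ with the norm

$$\|x\|=\big(\|x\|_2^\alpha+\nu(x)^\alpha\big)^{1/\alpha},\qquad\nu(x)=\|x\|_4+\|Dx\|_2.$$

**Theorem 3.4.** *For every $\alpha\ge1$, the norm of $E_\alpha$ is 2-uniformly convex and real analytic away from $0$. It is not uniformly Gâteaux differentiable, and $j$ is not weakly sequentially continuous at $0$.*

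(a) *If $\alpha>2$, the conclusion of Theorem 3.1 holds in $E_\alpha$.*

(b) *If $1\le\alpha\le2$, then for each of (1.3)–(1.5) and each admissible choice of parameters there is a nonexpansive semigroup on all of $E_\alpha$, satisfying (1.6) with $\mathscr F=\{0\}$, for which the method with $Fx=x-b_0$ does not converge strongly.*

*Proof.* Lemma 2.4 gives 2-uniform convexity. Analyticity holds because $\|x\|_2^2$, $\|x\|_4^4$ and $\|Dx\|_2^2$ are continuous polynomials, positive away from $0$. Differentiation gives $j(h)=\|h\|^{2-\alpha}\xi$, where

$$\xi_k=\|h\|_2^{\alpha-2}h_k+\nu(h)^{\alpha-1}\left(\frac{h_k^3}{\|h\|_4^3}+\frac{16^{-k}h_k}{\|Dh\|_2}\right). \tag{3.10}$$

Thus $\langle b_0,j(b_n)\rangle=0$ for $n\ge1$, whereas $\langle b_0,j(b_n+2^{-n}b_0)\rangle$ has a positive limit. So $j$ is neither weakly sequentially continuous at $0$ nor norm-to-weak\* uniformly continuous on bounded sets. The latter excludes uniform Gâteaux differentiability.

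(a) The basis is 1-unconditional, so it suffices to exclude an asymptotic corner. Suppose that $(v,\{e_n\})$ is one. We may assume that $\|e_n\|_2\to l_2>0$ and $\|e_n\|_4\to l_4$. Since $D$ is compact, $De_n\to0$.

Use (1.7) with $c_0=\varepsilon>0$, $c_1=t>0$, and $N$ further coefficients equal to $N^{-1/2}$. Send the indices to infinity, starting with the last, and then let $N\to\infty$. Both $\|\cdot\|_2^2$ and $\|\cdot\|_4^4$ are additive in the limit of the indices, so we obtain

$$l_2^\alpha\big(1+(t+\varepsilon)^2\big)^{\alpha/2}+(l_4t)^\alpha\le\big(l_2^2(1+t^2)+\varepsilon^2\|v\|_2^2\big)^{\alpha/2}+\big(l_4t+\varepsilon\nu(v)\big)^\alpha.$$

Equality holds at $\varepsilon=0$. Comparing right derivatives there gives

$$l_2^\alpha\,t\,(1+t^2)^{\alpha/2-1}\le(l_4t)^{\alpha-1}\nu(v).$$

For $\alpha>2$ this fails when $t$ is small.

(b) With $a_n,\theta_n$ from (3.6), we apply Lemma 2.5 to $C=E_\alpha$, $u=b_0$, and

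$$C_n=\{y:\ y_0\le4a_n,\ y_k=0\text{ for }0<k<n\},$$

$$G_ny=(y_0-a_n)_+\big(b_0-\tfrac17b_n\big)+\sum_{0<k<n}y_kb_k+4^{-n}y_nb_n.$$

The invariance of the $C_m$, the common Lipschitz bound and assumption 2 are immediate. Assumption 3 holds with

$$z_n=4a_nb_0+\beta_nb_n,\qquad\beta_n=\frac{3a_n}{7(4^{-n}+\theta_n)}\to\frac3{133}.$$

It remains to prove the inequality in assumption 1. Let $h=y-y'$ and let $\xi$ be given by (3.10), so that $h_k\xi_k\ge0$ for all $k$. The difference $G_ny-G_ny'$ is a convex combination of two linear operators applied to $h$. One of them is diagonal with nonnegative entries. For the other we must show that

$$\tfrac17h_0\xi_n\le\sum_{k<n}h_k\xi_k+4^{-n}h_n\xi_n. \tag{3.11}$$

By homogeneity, take $\|h\|_2=1$. If $|h_0|\le4^{-n}|h_n|$, then (3.11) is clear. Otherwise put $\Delta=\|Dh\|_2$ and $\Delta_0=(\sum_{k<n}16^{-k}h_k^2)^{1/2}$. Then

$$4^{-n}|h_n|<|h_0|\le\Delta_0,\qquad\Delta\le\Delta_0+2\cdot4^{-n}\|h\|_4,$$

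and therefore $|h_n|\Delta/\|h\|_4\le3\Delta_0$. Since $1\le\alpha\le2$ and $\|h\|_4\le1$, we have $\nu(h)^{\alpha-1}\ge\|h\|_4$. Thus (3.10) yields

$$|\xi_n|\le\nu(h)^{\alpha-1}\left(\frac{2|h_n|}{\|h\|_4}+\frac{16^{-n}|h_n|}{\Delta}\right)\le7\,\nu(h)^{\alpha-1}\frac{\Delta_0}\Delta.$$

On the other hand, $\sum_{k<n}h_k\xi_k\ge\nu(h)^{\alpha-1}\Delta_0^2/\Delta$. This proves (3.11). As in Theorem 3.2, the coordinates of $\sum\rho_nG_n$ show that $\mathscr F=\{0\}$. ∎

Finally, we show that among the spaces of Theorem 3.3, condition (a) lies strictly between smoothness and uniform Gâteaux differentiability. Both norms below are 1-symmetric, and are $q$-uniformly convex for some $q$ by Lemma 2.4.

**Example 3.5.** Give $\ell_p$ the smooth norm $\|x\|=\|x\|_p+\|x\|_r$, where $1<p<r<\infty$. Let $e_n$ be the normalized indicators of disjoint finite sets that omit $0$ and whose sizes tend to infinity. Then $\|e_n\|_r\to0$. For $h=\sum_{i=1}^Nc_ie_{n_i}$,

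$$\|c_0b_0+h\|\ge\|h\|_p+|c_0|\ge\|c_0e_{n_1}+h\|-o(1).$$

So $(b_0,\{e_n\})$ is an asymptotic corner, and all four statements of Theorem 3.3 fail.

**Example 3.6.** On $\ell_2$ put $\mathbf t(x)=(\|x\|_2,\|x\|_4,\|x\|_6)$, and let $\Lambda=\mathbb R(2,1,1)$. Take a smooth function $\chi\ge0$ on $\mathbb R^3\setminus\{0\}$ that is constant on rays, equals $1$ near $(2,1,1)$, and is supported in the open positive octant. With $|\cdot|$ the Euclidean norm, set

$$\Psi(t)=|t|+\varepsilon\chi(t)\operatorname{dist}(t,\Lambda),\qquad\|x\|=\|x\|_2+\Psi(\mathbf t(x)).$$

For small $\varepsilon>0$, the function $\Psi$ is convex. Indeed, near the ray through $(2,1,1)$ it is a sum of convex functions, and elsewhere it is a $C^2$-small homogeneous perturbation of $|t|$. For small $\varepsilon$ it is also nondecreasing in each variable on the positive octant. Hence $\|\cdot\|$ is a norm.

This norm is smooth. The equality $\|x\|_4=\|x\|_6$ allows at most one nonzero coordinate, so $\mathbf t(x)\notin\Lambda$ for $x\ne0$.

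It is not uniformly Gâteaux differentiable. Take $h_n\perp b_0$ with $\|h_n\|_2=\sqrt3$ and $\|h_n\|_4\to0$. Then $\mathbf t(sb_0+h_n)\to(\sqrt{3+s^2},|s|,|s|)$, so $\lim_n\|sb_0+h_n\|$ is not differentiable at $s=1$.

Now let $\{e_n\}$ be a weakly null sequence of unit vectors. After passing to a subsequence, $\mathbf t(e_n)\to(l_2,l_4,l_6)$ with $l_2>0$. By Hölder's inequality, $l_4$ and $l_6$ vanish together. If they are positive, adding $sv$ to $e_n$ changes this limit by $O(s^2)$. If they vanish, then $\Psi(t)=|t|$ near the limit. In both cases $\lim_n\|e_n+sv\|=1+O(s^2)$, which rules out (1.7). Thus all four statements of Theorem 3.3 hold in this space.
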